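# On the second-order complexity of All ε-Best Arms Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Al Marjani, Kocák and Garivier showed that finding all the $\varepsilon$-good arms of a Gaussian bandit with risk $\delta$ takes $(1+o(1))\,T^*(\mu)\log(1/\delta)$ samples. We determine the next term. For almost every instance $\mu$, the optimal sample complexity is
$$T^*(\mu)\Big(\log\frac1\delta+\frac{D(\mu)}2\log\log\frac1\delta\Big)+O_\mu(1),$$
where $D(\mu)$ is the average dimension of the fibers of their best response oracle. One algorithm attains this bound on an open set of full measure, and none improves on it by a diverging amount on a set of positive measure. With $K$ arms, the supremum of $D$ is exactly $K-1$. Thus the term $\frac K2\log\log(1/\delta)$ in their stopping threshold reflects a cost that every algorithm must pay. We also give an explicit lower bound in which $K$ and $\delta$ vary together.

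## 1 Introduction

A learner sequentially samples $K\ge2$ arms with reward distributions $\mathcal N(\mu_a,1)$. For a fixed $\varepsilon>0$, it must return
$$G(\mu)=\{a\in[K]:\mu_a\ge\max_b\mu_b-\varepsilon\}.$$
A strategy with stopping time $\tau$ and answer $\widehat G$ is *$\delta$-correct* if $\mathbb P_\mu(\tau<\infty,\widehat G\ne G(\mu))\le\delta$ for every $\mu\in\mathbb R^K$. Throughout, $L=\log(1/\delta)$.

The problem is due to Mason et al. [MJTN20]. Al Marjani, Kocák and Garivier [AKG22] proved that $\mathbb E_\mu[\tau]\ge T^*(\mu)(L-\log 2.4)$, and matched the leading term with a version of Track-and-Stop [GK16]. Both papers also give lower bounds that do not depend on $\delta$, by the Simulator method [SJR17]. The stopping rule of [AKG22] uses a threshold of about $L+\frac K2\log L$. Their algorithm loses its experimental advantage as $K$ grows, and they ask how the number of arms trades off against the confidence.

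One might expect the factor $K$ to come from a loose analysis. In Best Arm Identification, each alternative involves two arms, and this yields thresholds in which the coefficient of $\log L$ does not grow with $K$ [KK21]. However, [AKG22] observed that the cheapest way to make a bad arm good may lower many arms at once. We show that these alternatives make the factor $K$ unavoidable. Our results are the following.

- We prove a lower bound with second-order term $\frac12T^*(\mu)D(\mu)\log L$, for arbitrary sampling and stopping rules (Theorem 1). In particular, a guarantee of the form $T^*(\mu)L+g(\mu)$ can hold only on a null set of instances.
- We construct an algorithm that matches this bound up to an additive constant (Theorem 2).
- We show that $D(\mu)$ is within one of the average number of arms lowered by an optimal adversary, and that $\sup D=K-1$ (Section 3).
- On an explicit family of instances, we prove that an excess of order $T^*K\log(1+L/K)$ is necessary once $L$ is a large enough multiple of $\log K$ (Theorem 4).

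First-order optimality is now understood in very general models [DS26]. The general finite-risk bounds of [DKM19] and [PBC25] leave remainders of order $L^{1/2}$ and $L^{3/4}$, up to logarithms. Characterizations up to constant factors, such as the resolution of the gap-entropy conjecture for the best arm [AKL26, YZZ26], do not address the remainder. We know of no earlier lower bound for the All-$\varepsilon$ problem whose excess over $T^*L$ diverges as $\delta\to0$.

The closest precedent is Pollak's $\frac12\log L$ term for open-ended tests in a one-parameter family [Pol78]. Our lower bound adapts the idea of Rissanen's theorem [Ris84], in which each unknown parameter costs half a logarithm outside a null set. In the upper bound, error probabilities are estimated by a change of measure and a Laplace integral, in the spirit of [CL00]. Steering a random walk to the corner of an orthant at bounded cost is an idea from the sequential design of experiments [Kee84, LL86].

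Section 2 states the bounds and the algorithm. Section 3 studies $D(\mu)$. The theorems are proved in the appendices.

## 2 Lower bounds and second-order matching algorithm

We write $|x|$ for the Euclidean norm, $\|x\|_n^2=\sum_an_ax_a^2$, and $\mathbf 1=(1,\dots,1)$. The vectors $N(t)$ and $\hat\mu(t)$ contain the pull counts and empirical means at time $t$.

### 2.1 First lower bound

Let $\Omega$ be the set of $\mu$ such that $|\mu_a-\mu_b|\neq\varepsilon$ for all $a,b$. For $\mu\in\Omega$, the closure of $\mathrm{Alt}(\mu)=\{\lambda:G(\lambda)\ne G(\mu)\}$ is the union of the closed convex sets
$$\begin{aligned}
H_{k,a}&=\{\lambda:\lambda_a\ge\lambda_k+\varepsilon\}, && k\in G(\mu),\ a\ne k,\\
\mathcal C_k&=\{\lambda:\lambda_a\le\lambda_k+\varepsilon\text{ for all }a\}, && k\notin G(\mu).
\end{aligned}$$
These correspond to Cases 1 and 2 of [AKG22, Section 3]. We call them the *pieces* and denote them by $(A_j)_j$. By homogeneity, the characteristic time of [AKG22] is
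$$T^*(\mu)=\min\Big\{\sum_an_a:\ n\ge0,\ f_j(\mu,n)\ge1\ \ \forall j\Big\},\qquad f_j(\mu,n)=\inf_{\lambda\in A_j}\tfrac12\|\mu-\lambda\|_n^2.\tag{1}$$

Let $n(\mu)$ be the solution of (1) with the smallest Euclidean norm. The *best response* $\lambda^j(\mu)$ is the point of $A_j$ attaining $f_j(\mu,n(\mu))$. We call $j$ *tight* if this value is $1$. Put $g^j_a(\mu)=\frac12(\mu_a-\lambda^j_a(\mu))^2$.

Let $\Pi(\mu)$ be the set of probability vectors $q$, supported on the tight pieces, such that
$$\sum_jq_j\,g^j(\mu)=\mathbf 1/T^*(\mu).\tag{2}$$
These are the optimal mixed strategies of the adversary in the game defining $T^*$.

Lemma 5 shows that these objects are well defined. It also provides an open set $\mathcal R\subset\Omega$ of *regular* instances, with Lebesgue-null complement, on which the maps $\lambda^j$ are $C^2$ with locally constant rank.

**Definition 1.** For $\mu\in\mathcal R$, let
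$$d_j(\mu)=K-\operatorname{rank}\nabla\lambda^j(\mu),\qquad D(\mu)=\max_{q\in\Pi(\mu)}\sum_jq_j\,d_j(\mu).$$

Thus $d_j(\mu)$ is the dimension of the set of nearby instances that share the best response $\lambda^j(\mu)$. We will see that $1\le D(\mu)\le K-1$.

**Theorem 1.** *For every compact $B\subset\mathcal R$ there are $C_B<\infty$ and $\delta_B>0$ such that every $\delta$-correct strategy with $\delta\le\delta_B$ satisfies*
$$\int_B\exp\Big(L+\frac{D(\mu)}2\log L-\frac{\mathbb E_\mu[\tau]}{T^*(\mu)}\Big)\,d\mu\le C_B.\tag{3}$$
*Hence, for every $x>0$,*
$$\mathbb E_\mu[\tau]\ge T^*(\mu)\Big(L+\frac{D(\mu)}2\log L-x\Big)$$
*for all $\mu\in B$ outside a set of measure at most $C_Be^{-x}$. Moreover, every family of $\delta$-correct strategies satisfies, for almost every $\mu\in\mathbb R^K$,*
$$\limsup_{\delta\to0}\Big[\mathbb E_\mu[\tau_\delta]-T^*(\mu)\Big(L+\frac{D(\mu)}2\log L\Big)\Big]>-\infty.$$

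**Why a dimension appears.** A correct strategy pulls each arm of order $L$ times, so its data locate $\mu$ to precision $L^{-1/2}$. A fiber of dimension $d_j$ contains about $L^{d_j/2}$ instances that can be told apart at this precision. All of them must reject the same alternative, so they share a single error budget $\delta$. A typical instance receives only $\delta L^{-d_j/2}$.

### 2.2 Algorithm

To gather $\frac{d_j}2\log L$ extra units of evidence against each tight piece, we solve the linear program
$$\min\Big\{\sum_au_a:\ u\in\mathbb R^K,\ \langle u,g^j(\mu)\rangle\ge d_j(\mu)\text{ for all tight }j\Big\}.\tag{4}$$
Its value is $T^*(\mu)D(\mu)$, by Lemma 5. Let $u(\mu)$ be its solution of smallest norm.

Enumerate the closed cubes with rational vertices contained in $\mathcal R$ as $Q_1,Q_2,\dots$. Let $Q_i'$ be the closed cube with the same center as $Q_i$ and half its side. On $Q_i$, define the *target*
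$$m^i(x)=(L+b_i)\,n(x)+\tfrac12(\log L)\,u(x),\tag{5}$$
and set $c_i=\frac14\min_{x\in Q_i,\,a}n_a(x)$. The constants $b_i$, and $L_i$ below, are fixed in Appendix C and do not depend on $\delta$.

**Sampling rule:** after a warm-up, pull an arm with the largest deficit $m^i_a(\hat\mu(t))-N_a(t)$.

**Stopping rule:** stop when no deficit is positive.

> **Algorithm 1.**
> 1. Pull each arm $\lceil\sqrt L\rceil$ times. Let $i$ be the least index with $\hat\mu\in Q_i'$ and $L\ge L_i$. If there is none, go to step 4.
> 2. Pull each arm until its count is $\lceil c_iL\rceil$.
> 3. While $\hat\mu(t)\in Q_i$: if $N(t)\ge m^i(\hat\mu(t))$ coordinatewise, stop and return $G(\hat\mu(t))$. Otherwise pull an arm with the largest deficit.
> 4. Discard the data and pull all arms in rounds. After round $r$, stop if $G$ is constant on the cube with center $\hat\mu$ and half-side $\sqrt{2\log(8Kr^2/\delta)/r}$, and return its value.

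**Theorem 2.** *Algorithm 1 is $\delta$-correct for every $\delta\in(0,1)$. For every $\mu\in\mathcal R$, as $\delta\to0$,*
$$\mathbb E_\mu[\tau_\delta]\le T^*(\mu)\Big(L+\frac{D(\mu)}2\log L\Big)+O_\mu(1).$$

The same construction shows that Theorem 1 needs its exceptional set.

**Proposition 3.** *For every finite $\mathcal S\subset\mathcal R$, some family of $\delta$-correct strategies satisfies $\mathbb E_\mu[\tau_\delta]\le T^*(\mu)L+O(1)$ for all $\mu\in\mathcal S$.*

**Remark 1.** Take $\mathcal S$ to be the set of permutations of a regular instance. It follows that no permutation-averaged lower bound, such as Theorem 3 of [AKG22], can detect the second-order term.

### 2.3 Lower bound for a growing number of arms

The constants above depend on $K$ and on the location of the instance. We now give a fully explicit bound. For $0<\rho\le1/8$, put $\beta=\varepsilon\sqrt{\rho/K}$ and
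$$\mathcal B_\rho=\big\{\mu:\ \mu_K\in[0,\beta],\quad \mu_a-\mu_K-\varepsilon\in[\beta,\tfrac32\beta]\text{ for all }a<K\big\}.$$
These instances have a cluster of $K-1$ good arms and one bad arm close to the threshold.

**Theorem 4.** *Suppose that $L\ge50\log K$. Every $\delta$-correct strategy satisfies*
$$\frac1{\operatorname{vol}\mathcal B_\rho}\int_{\mathcal B_\rho}\frac{\mathbb E_\mu[\tau]}{T^*(\mu)}\,d\mu\ \ge\ L+(1-2\rho)\,\frac{K-1}2\,\log\Big(1+\frac{\rho L}{430K}\Big)-3.$$

**Comparison with the earlier bounds.** On $\mathcal B_\rho$, the first bound of [AKG22] is below $T^*L$ and the second is below $T^*$. For fixed $\rho$ and $L\gg K$, Theorem 4 adds a term of order $T^*K\log(L/K)$. When $50\log K\le L\le K$ and $K\to\infty$, it adds a small but fixed fraction of $T^*L$. The same mechanism therefore gives a first-order loss with many arms and a second-order loss with few.

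## 3 Computing the dimension: Fibers of the best response

We use two standard facts [vdD98, Chapters 2 and 7]. A map defined by a first-order formula over the ordered field of reals is semi-algebraic. A semi-algebraic map on an open subset of $\mathbb R^K$ is $C^2$ on an open semi-algebraic subset whose complement in the domain is null.

**Lemma 5.** *For $\mu\in\Omega$, the vector $n(\mu)$ is positive, each $\lambda^j(\mu)$ is unique, and $\Pi(\mu)\neq\emptyset$. There is an open, permutation-invariant set $\mathcal R\subset\Omega$ with null complement on which:*

1. *the maps $n$, $u$ and $\lambda^j$ are $C^2$;*
2. *the tight pieces, the numbers $d_j$ and the sets of arms moved by each $\lambda^j$ are locally constant;*
3. *$\sum_au_a=T^*D$.*

*Proof.* No piece contains $\mu$, so (1) is strictly feasible. Its feasible set is closed and convex, so $n(\mu)$ exists.

Each arm can change the answer on its own: lower a good arm to $\min_b\mu_b-2\varepsilon$, or raise a bad arm to $\max_b\mu_b+2\varepsilon$. Every feasible $n$ is therefore positive, and the projections on the pieces are unique.

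By Danskin's theorem, the concave function $f_j(\mu,\cdot)$ has gradient $g^j$ at $n(\mu)$. The KKT conditions give $\nu\ge0$, supported on tight pieces, with $\sum_j\nu_jg^j=\mathbf 1$. For any such $\nu$, the inner product with $n(\mu)$ gives $\sum_j\nu_j=T^*$. So these vectors form the nonempty compact set $T^*\Pi(\mu)$.

The maps $n$ and $\lambda^j$ are semi-algebraic, hence $C^2$ on an open set of full measure. There $d_j$ is defined and semi-algebraic. The dual of (4) maximizes $\sum_j\nu_jd_j$ over $T^*\Pi(\mu)$, so (4) has a solution and its value is $T^*D$.

Now apply the smoothness fact to $u$ and to the finite-valued maps in item 2, which are locally constant wherever they are continuous. Finally, intersect the resulting set with its images under permutations. ∎

**Lemma 6.** *Fix $\mu^0\in\mathcal R$ and a piece $j$, and let $d=d_j(\mu^0)$. There are sets $I,J\subset[K]$ of sizes $K-d$ and $d$, and a bounded open neighborhood $U\subset\mathcal R$ of $\mu^0$, such that*
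$$\mu\mapsto(v,w)=(\lambda^j(\mu)_I,\ \mu_J)$$
*is a diffeomorphism from $U$ onto a bounded box $V\times W$. Its Jacobian determinant is bounded away from zero, and $\lambda^j$ depends only on $v$.*

*Proof.* Let $I$ index $K-d$ independent rows of $\nabla\lambda^j(\mu^0)$. Complete them to a basis with coordinate vectors indexed by $J$, and apply the inverse function theorem. Since the rank is locally constant, the other rows stay in the span of the rows in $I$. The derivative of $\lambda^j$ with respect to $w$ therefore vanishes. ∎

Let $\ell_j(\mu)$ be the number of arms lowered by $\lambda^j(\mu)$. It equals $1$ for a half-space $H_{k,a}$. For a piece $\mathcal C_k$, it counts the top arms lowered in Case 2 of the oracle of [AKG22].

**Lemma 7.** *On $\mathcal R$, we have $1\le\ell_j\le d_j\le\min(\ell_j+1,K-1)$.*

*Proof.* The projection on $H_{k,a}$ lowers arm $k$ to some level $y$ and raises arm $a$ to $y+\varepsilon$. The projection on $\mathcal C_k$ raises arm $k$ to some $y<\max_b\mu_b-\varepsilon$ and replaces every other mean by $\min(\mu_a,y+\varepsilon)$.

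In both cases $\lambda^j$ copies $K-\ell_j-1$ coordinates of $\mu$, and its other coordinates are determined by $y$. Its rank is thus $K-\ell_j-1$ or $K-\ell_j$. The rank is also at least $1$, since $\lambda^j(\mu+c\mathbf 1)=\lambda^j(\mu)+c\mathbf 1$. ∎

**Lemma 8.** *Let $\mu\in\mathcal B_\rho$. Every $q\in\Pi(\mu)$ gives mass $q_*\ge1-2\rho$ to $\mathcal C_K$. The best response in $\mathcal C_K$ is*
$$\lambda(y)=(y+\varepsilon,\dots,y+\varepsilon,y),\qquad y=\mu_K+p(\mu),$$
*where $0<p(\mu)<\beta$ and $p$ is invariant under translations along $\mathbf 1$.*

*Proof.* Let $\gamma=\max_a\mu_a-\mu_K-\varepsilon\le\frac32\beta$. Some point of $\mathcal C_K$ is within $\gamma/2$ of $\mu$ in every coordinate. By (1),
$$1/T^*\le\gamma^2/8\le9\beta^2/32.$$

Since $\beta\le\varepsilon/4$, reaching a half-space $H_{k,a}$ requires changing a difference of two means by at least $7\varepsilon/8$. For these pieces, $\sum_ag^j_a\ge\frac14(7\varepsilon/8)^2\ge\varepsilon^2/6$. Summing the coordinates of (2) gives
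$$(1-q_*)\,\varepsilon^2/6\le K/T^*\le9\rho\,\varepsilon^2/32.$$
Hence $q_*\ge1-2\rho\ge3/4$.

The last coordinate of (2) gives $q_*p^2/2\le9\beta^2/32$, so $p^2\le\frac34\beta^2$. Every arm $a<K$ thus lies above $y+\varepsilon$ and is lowered to that level. The invariance of $p$ follows from that of (1). ∎

Lemmas 7 and 8 give $D\ge(1-2\rho)(K-1)$ on $\mathcal B_\rho\cap\mathcal R$. Letting $\rho\to0$, we obtain
$$\sup_{\mu\in\mathcal R}D(\mu)=K-1.$$

For example, the first experiment of [AKG22] uses $\mu=(1,1,1,1,0.05)$ and $\varepsilon=0.9$. Up to translation, this point is interior to $\mathcal B_\rho$ with $\beta=0.04$ and $\rho<0.01$. All regular instances near it have $3.92\le D\le4$.

## 4 Conclusion

For almost every instance, the asymptotic guarantee of [AKG22] can be sharpened to $T^*(L+\frac D2\log L)+O(1)$ and no further. The coefficient $D$ can be arbitrarily close to $K-1$, because a single alternative is the best response to a $(K-1)$-dimensional family of instances.

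Some questions remain. We have not determined the remainder on the null set of irregular instances, nor whether $d_j=\ell_j+1$ ever occurs for a piece that the adversary plays. Algorithm 1 is a theoretical construction whose constants are not uniform in $\mu$, and a practical rule with the same expansion would be useful.

## A Proof of Theorem 1

We generate an infinite sequence of rewards for each arm in advance. Any randomization comes from an independent seed. Put
$$\mathcal K(\mu,\lambda)=\tfrac12\sum_a\mathbb E_\mu[N_a(\tau)](\mu_a-\lambda_a)^2.$$
When $\mathbb E_\mu[\tau]<\infty$, equation (2) gives the identity
$$\frac{\mathbb E_\mu[\tau]}{T^*(\mu)}=\sum_jq_j\,\mathcal K(\mu,\lambda^j(\mu))\qquad\text{for all }q\in\Pi(\mu).\tag{6}$$

**Lemma 9.** *Fix a $\delta$-correct strategy, a set $G\subset[K]$ and $R>0$, and let $s^2=2R^2/L$. There are an event $F$ and a random vector $Z$ with the following properties.*

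1. *Under every $\mathbb P_\mu$, we have $Z\sim\mathcal N(\mu,s^2\mathrm{Id})$.*
2. *$\mathbb P_\lambda(F)\le\delta$ for every $\lambda$ in the closure of $\{\lambda:G(\lambda)\ne G\}$.*
3. *Suppose that $G(\mu)=G$, that $\mathbb E_\mu[\tau]<\infty$, and that each arm alone can change the answer by moving at most $R$. Then $\mathbb P_\mu(F^c)\le2K\delta^{1/4}$. Moreover, for every $\lambda$ and every positive function $\varphi$ with $\mathbb E_\mu|\log\varphi(Z)|<\infty$,*
$$\mathcal K(\mu,\lambda)\ge\mathbb E_\mu\big[1_F\,(L+\log\varphi(Z))\big]-\log\big(1+\delta^{-1}\mathbb E_\lambda[1_F\,\varphi(Z)]\big).\tag{7}$$

*Proof.* Let $n_0=\lceil s^{-2}\rceil$. Let $Z_a$ be the mean of the first $n_0$ rewards of arm $a$, plus an independent centered Gaussian of variance $s^2-1/n_0$, which we include in the seed. This gives item 1. Set
$$F=\{\tau<\infty,\ \widehat G=G,\ N_a(\tau)\ge n_0\text{ for all }a\}.$$

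For each $t$, the map $\lambda\mapsto\mathbb P_\lambda(\tau\le t,\widehat G=G)$ is continuous, and it is at most $\delta$ when $G(\lambda)\ne G$. Passing to the closure and letting $t\to\infty$ gives item 2.

For item 3, consider $E_a=\{\tau<\infty,\widehat G=G,N_a(\tau)<n_0\}$. This event depends on arm $a$ only through its first $n_0-1$ rewards. Let $\mu'$ be an alternative obtained by moving arm $a$ by at most $R$. Under $\mu'$, the likelihood ratio of these rewards has second moment at most $e^{(n_0-1)R^2}\le\delta^{-1/2}$. By Cauchy–Schwarz,
$$\mathbb P_\mu(E_a)\le\big(\delta^{-1/2}\,\mathbb P_{\mu'}(E_a)\big)^{1/2}\le\delta^{1/4}.$$
Hence $\mathbb P_\mu(F^c)\le\delta+K\delta^{1/4}\le 2K\delta^{1/4}$.

The variable $\Phi=1+\delta^{-1}1_F\,\varphi(Z)$ is determined by the seed and the observations up to time $\tau$. Let $\Lambda$ be the log-likelihood ratio of $\mu$ against $\lambda$ at that time. Wald's identity gives $\mathbb E_\mu\Lambda=\mathcal K(\mu,\lambda)$. By a change of measure and Jensen's inequality,
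$$\mathbb E_\lambda\Phi\ge\mathbb E_\mu[\Phi e^{-\Lambda}]\ge\exp\big(\mathbb E_\mu\log\Phi-\mathcal K(\mu,\lambda)\big).$$
Since $\log\Phi\ge1_F(L+\log\varphi(Z))$, inequality (7) follows. ∎

**Proof of the theorem.** Fix $\mu^0\in B$. For each piece $j$, take the neighborhood $U_j$, the box $V_j\times W_j$ and the coordinate set $J_j$ given by Lemma 6. Let $U=\bigcap_jU_j$. Apply Lemma 9 with
$$G=G(\mu^0),\qquad R=2\varepsilon+\sup_{\mu\in U}\max_{a,b}(\mu_a-\mu_b).$$
Below, constants $C$ depend neither on $\delta$ nor on the strategy.

Let $\varphi^j_w(z)$ be the density of $\mathcal N(w,s^2\mathrm{Id}_{d_j})$ at $z_{J_j}$, and define
$$h_j(\mu)=\delta^{-1}\,\mathbb E_{\lambda^j(\mu)}\big[1_F\,\varphi^j_{\mu_{J_j}}(Z)\big].$$
In the coordinates $(v,w)$, the alternative $\lambda^j$ depends only on $v$. Also, $\int\varphi^j_w(z)\,dw=1$ for every $z$. Tonelli's theorem and item 2 therefore give
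$$\int_{U_j}h_j(\mu)\,d\mu\le C\int_{V_j}\delta^{-1}\,\mathbb P_{\lambda^j(v)}(F)\,dv\le C.\tag{8}$$

Now let $\mu\in U$ satisfy $\mathbb E_\mu[\tau]<\infty$. For small $\delta$, items 1 and 3 give
$$\mathbb E_\mu\big[1_F(L+\log\varphi^j_{\mu_{J_j}}(Z))\big]\ge\mathbb P_\mu(F)\Big(L+\frac{d_j}2\log\frac L{4\pi R^2}\Big)-\frac{d_j}2\ge L+\frac{d_j}2\log L-C.$$
Insert this in (7), and use (6) with a vector $q$ attaining $D(\mu)$:
$$\frac{\mathbb E_\mu[\tau]}{T^*(\mu)}\ge L+\frac{D(\mu)}2\log L-C-\log\Big(1+\sum_jh_j(\mu)\Big).$$

So the integrand of (3) is at most $e^C(1+\sum_jh_j)$ on $U$. This also holds where $\mathbb E_\mu[\tau]=\infty$, since the integrand is then zero. By (8), its integral over $U$ is bounded. Finitely many such sets $U$ cover $B$, which proves (3).

The second claim is Markov's inequality. For the third, apply Fatou's lemma to (3) along a sequence $\delta\to0$. The lower limit of the integrand is then finite almost everywhere on $B$, and $\mathcal R$ is a countable union of compact sets. ∎

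## B Proof of Theorem 4

We may assume that $\mathbb E_\mu[\tau]<\infty$ almost everywhere on $\mathcal B_\rho$. On this set, lowering any good arm by $R=5\varepsilon/4$ changes the answer, and so does raising arm $K$ by $R$. Apply Lemma 9 with this $R$ and $G=[K-1]$, so that $s^2=25\varepsilon^2/(8L)$.

Put $p_0=2K\delta^{1/4}$. Since $K\le e^{L/50}$ and $L\ge34$,
$$2Lp_0+K\sqrt{p_0}\le4Le^{-0.23L}+\sqrt2\,e^{-0.095L}\le\tfrac14.\tag{9}$$
Taking $\varphi\equiv1$ in (7) gives $\mathcal K(\mu,\lambda^j)\ge L-Lp_0-\log2\ge L-1$ for every piece. By (6) and Lemma 8,
$$\frac{\mathbb E_\mu[\tau]}{T^*(\mu)}\ge L-1+(1-2\rho)\big(\mathcal K(\mu,\lambda(y))-L+1\big).\tag{10}$$
It remains to bound the average of $\mathcal K(\mu,\lambda(y))$.

**Coordinates.** Let $P$ be the orthogonal projection on $\mathbf 1^\perp$. Let $S=P\mathcal B_\rho$, and let $|S|$ be its $(K-1)$-dimensional volume. The set $\mathcal B_\rho$ has volume $\beta(\beta/2)^{K-1}$, and its nonempty sections parallel to $\mathbf 1$ have length $\beta\sqrt K$. Using $K\le2^{K-1}$, we get
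$$|S|^{2/(K-1)}=\frac{\beta^2}4K^{-1/(K-1)}\ge\frac{\beta^2}8,\qquad(\operatorname{diam}S)^2\le\frac{K\beta^2}4\le Ls^2.$$

Draw $\mu$ uniformly from $\mathcal B_\rho$, and write $\mathbb E$ for the expectation over both $\mu$ and the experiment. Then $w=P\mu$ is uniform on $S$, and $\mu_K$ is independent of $w$ and uniform on $[0,\beta]$. By Lemma 8, $y-\mu_K$ is a function of $w$ with values in $(0,\beta)$. So $(w,y)$ has density at most $1/(\beta|S|)$, supported in $S\times[0,2\beta]$.

**Test function.** Define
$$\varphi_w(z)=\frac{e^{-|Pz-w|^2/2s^2}}{|S|^{-1}\int_Se^{-|Pz-w'|^2/2s^2}\,dw'}.$$
For each $z$, its average over $w\in S$ is $1$. Since $\lambda(y)\in\mathcal C_K$ for all $y$,
$$\mathbb E\Big[\delta^{-1}\mathbb E_{\lambda(y)}[1_F\,\varphi_w(Z)]\Big]\le\frac1\beta\int_0^{2\beta}\delta^{-1}\,\mathbb P_{\lambda(y)}(F)\,dy\le2.\tag{11}$$

**Information.** Write $PZ=w+s\chi$, where $\chi$ is standard Gaussian on $\mathbf 1^\perp$ and independent of $w$. With $\mathsf h$ denoting differential entropy,
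$$\mathsf I:=\mathbb E\log\varphi_w(Z)=\mathsf h(w+s\chi)-\mathsf h(s\chi).$$
The entropy power inequality [CT06, Chapter 17] states that $e^{2\mathsf h(X+Y)/d}\ge e^{2\mathsf h(X)/d}+e^{2\mathsf h(Y)/d}$ for independent $d$-dimensional vectors with densities. It gives
$$\mathsf I\ge\frac{K-1}2\log\Big(1+\frac{\beta^2/8}{2\pi es^2}\Big)\ge\frac{K-1}2\log\Big(1+\frac{\rho L}{430K}\Big),$$
where we used $50\pi e<430$.

Next, $-\frac12|\chi|^2\le\log\varphi_w(Z)\le|\chi|^2+(\operatorname{diam}S)^2/s^2\le|\chi|^2+L$, and $\mathbb E|\chi|^4\le K^2$. By Cauchy–Schwarz and (9),
$$\mathbb E\big[1_{F^c}(L+\log\varphi_w(Z))\big]\le2Lp_0+K\sqrt{p_0}\le1.$$

Average (7) over $\mu$, using Jensen's inequality and (11) for its last term. This gives
$$\mathbb E\,\mathcal K(\mu,\lambda(y))\ge L+\mathsf I-1-\log3.$$
Substituting in (10) yields the lower bound $L+(1-2\rho)\mathsf I-3$. ∎

## C Proof of Theorem 2

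Fix a cube $Q_i$. Multiply $n$ and $u$ by a smooth cutoff that is compactly supported in $\mathcal R$ and equals $1$ near $Q_i$. This extends $m^i$ to a $C^2$ map on $\mathbb R^K$.

There is a constant $\Gamma_i>c_i$, independent of $b_i$, such that for all large $L\ge b_i\ge0$:

- $2c_iL\le m^i_a\le\Gamma_iL$ on $Q_i$;
- all first and second partial derivatives of $m^i$ are bounded by $\Gamma_iL$ on $\mathbb R^K$.

Step 3 pulls an arm only when its count is below its target. So all counts stay below $2\Gamma_iL$ during steps 1–3, for large $L$.

We choose $b_i$ in Section C.1. We then take $L_i$ so large that, for $L\ge L_i$, the properties above and the estimates of Section C.1 hold, together with
$$\lceil\sqrt L\rceil\le\lceil c_iL\rceil\le\tfrac32c_iL,\qquad2K\Gamma_i\le L.$$

### C.1 Correctness

Let $E_i$ be the event that the algorithm stops in step 3 with index $i$. Its answer is then the constant value of $G$ on $Q_i$. Suppose this answer is wrong for the true instance $\lambda$, so that $\lambda$ belongs to some piece $A_j$. In this subsection, constants $C$ depend on $Q_i$ but not on $\lambda$, $b_i$ or $L$.

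**Step 1: the evidence at the target.** For $x\in Q_i$, put $r(x)=|\lambda^j(x)-\lambda|$. Since $\lambda^j(x)$ is a projection on a convex set containing $\lambda$,
$$\tfrac12\|x-\lambda\|^2_{n(x)}\ge f_j(x,n(x))+2c_i\,r(x)^2.$$
Expanding the squares also gives
$$\tfrac12\sum_au_a(x)(x_a-\lambda_a)^2\ge\langle u(x),g^j(x)\rangle-C\big(r(x)+r(x)^2\big).$$

If $j$ is tight on $Q_i$, then $f_j=1$ and $\langle u,g^j\rangle\ge d_j$. Otherwise $f_j-1$ is bounded below on $Q_i$ by a positive constant, whose contribution dominates all terms of order $\log L$. Moreover, for large $L$ we have $c_iLr^2-C(r+r^2)\log L\ge-1$ for all $r\ge0$. In both cases,
$$\tfrac12\|x-\lambda\|^2_{m^i(x)}\ge L+b_i+\frac{d_j}2\log L+c_iL\,r(x)^2-1.\tag{12}$$

**Step 2: change of measure.** Partition $Q_i$ into congruent cubic cells with side between $\frac12L^{-1/2}$ and $L^{-1/2}$. Let $\theta$ be a point of a cell. At the stopping time, the likelihood ratio of $\lambda$ against $\theta$ is
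$$\exp\big(\tfrac12\|\hat\mu-\theta\|_N^2-\tfrac12\|\hat\mu-\lambda\|_N^2\big).$$
On $E_i$, if $\hat\mu$ lies in this cell, the first term is at most $K\Gamma_i$, and $N\ge m^i(\hat\mu)$. Changing measure separately in each cell gives
$$\mathbb P_\lambda(E_i)\le e^{K\Gamma_i}\sum_{\text{cells}}\ \sup_{x\in\text{cell}}\exp\big(-\tfrac12\|x-\lambda\|^2_{m^i(x)}\big).\tag{13}$$

**Step 3: summing over the cells.** The map $\lambda^j$ is Lipschitz on $Q_i$. Hence $Lr(x)^2\ge\frac12Lr(x')^2-C$ for $x,x'$ in the same cell, and
$$\sum_{\text{cells}}\sup_{x\in\text{cell}}e^{-c_iLr(x)^2}\le CL^{K/2}\int_{Q_i}e^{-c_iLr(x)^2/2}\,dx.$$
Cover $Q_i$ by finitely many charts from Lemma 6. In each of them $r(x)\ge|v-\lambda_I|$, where $v$ has dimension $K-d_j$. The integral is therefore at most $CL^{-(K-d_j)/2}$, and the sum is at most $CL^{d_j/2}$.

Together with (12) and (13), this gives $\mathbb P_\lambda(E_i)\le Ce^{-b_i}\delta$. Choose $b_i\ge0$ so that $Ce^{-b_i}\le2^{-i-1}$. Summing over $i$, step 3 errs with probability at most $\delta/2$.

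By the Gaussian tail bound, step 4 errs with probability at most $\sum_{r\ge1}\delta/(4r^2)\le\delta/2$. The algorithm is thus $\delta$-correct.

### C.2 Control of the overshoot

The targets move as samples arrive, so an arm could finish far above its target. The next lemma rules this out.

**Lemma 10.** *Let $(X_t)$ be an adapted process in $\mathbb R^K$, let $\sigma$ be a bounded stopping time, and let $0<\kappa\le1/(2K)$. Suppose that $X_0$ is deterministic and $X_{0,b}\ge\kappa\sum_aX_{0,a}$ for all $b$. Suppose also that, on $\{t<\sigma\}$, the maximum $M_t=\max_aX_{t,a}$ is positive and*
$$X_{t+1}=X_t-\mathbf e_{a_t}+\zeta_{t+1},\qquad\mathbb E_t\,e^{\|\zeta_{t+1}\|_1}\le H,\qquad\|\mathbb E_t\,\zeta_{t+1}\|_1\le\kappa/4.$$
*Here $a_t$ is an adapted index attaining $M_t$, $\mathbf e_a$ is the $a$-th basis vector, and $\mathbb E_t$ is conditional expectation at time $t$. Then*
$$\mathbb E\Big[\Big(\sum_aX_{\sigma,a}\Big)_-^2\Big]\le C(K,H,\kappa).$$

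*Proof.* Put $\Delta=X_{t+1}-X_t$, $H'=8eH$ and $\theta=\kappa/H'$. Since $x^2\le8e^{x/2}$ for $x\ge0$, we have $\mathbb E_t[\|\Delta\|_1^2e^{\|\Delta\|_1/2}]\le H'$ on $\{t<\sigma\}$.

We first bound the time spent with $M_t$ small. Let
$$\phi(x)=H'\log(1+e^{x/H'}),\qquad Y_t=\sum_a\phi(X_{t,a})\ge0.$$
We have $0\le\phi'\le1$ and $0\le\phi''\le1/(4H')$, and $\phi'\ge\frac12$ on $[0,\infty)$. On $\{t<\sigma\}$, Taylor's formula gives
$$\mathbb E_t[Y_{t+1}-Y_t]\le-\tfrac12+\tfrac\kappa4+\tfrac18\le-\tfrac14.$$

With $\alpha=\theta/(2K)$, Jensen's inequality yields $\mathbb E_te^{-\alpha Y_{t+1}}\ge(1+\alpha/4)e^{-\alpha Y_t}$. Summing the increments up to $\sigma$ gives $\mathbb E\sum_{t<\sigma}e^{-\alpha Y_t}\le4/\alpha$. Since $Y_t\le K(M_t+H')$ before $\sigma$,
$$\mathbb E\sum_{t<\sigma}e^{-\theta M_t/2}\le C(K,H,\kappa).\tag{14}$$

Now fix $b$ and let $\psi_{t,b}=\kappa\sum_aX_{t,a}-X_{t,b}$. We have $\psi_{0,b}\le0$, and the increments of $\psi_{t,b}$ are at most $\|\Delta\|_1$ in absolute value. On $\{t<\sigma\}$ there are two cases.

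- If $a_t\ne b$, the increment has conditional mean at most $-3\kappa/4$. From $e^x\le1+x+\frac12x^2e^{|x|}$ we get
$$\mathbb E_te^{\theta\psi_{t+1,b}}\le\big(1-\tfrac34\theta\kappa+\tfrac12\theta^2H'\big)e^{\theta\psi_{t,b}}\le e^{\theta\psi_{t,b}}.$$
- If $a_t=b$, then $\psi_{t,b}\le(\kappa K-1)M_t\le-M_t/2$. Hence $\mathbb E_te^{\theta\psi_{t+1,b}}\le eH\,e^{-\theta M_t/2}$.

Summing the increments and using (14), we obtain $\mathbb Ee^{\theta\psi_{\sigma,b}}\le C(K,H,\kappa)$. Finally, $\sum_b\psi_{\sigma,b}=-(1-\kappa K)\sum_aX_{\sigma,a}$, so $(\sum_aX_{\sigma,a})_-\le2\sum_b(\psi_{\sigma,b})_+$. The exponential moments give the claim. ∎

### C.3 Sample complexity

Fix $\mu\in\mathcal R$, and an index $i_0$ such that $\mu$ is interior to $Q'_{i_0}$. Let $\mathcal I=\{i\le i_0:\mu\in Q'_i\}$, and put
$$c=\min_{i\in\mathcal I}c_i,\qquad\Gamma=\max_{i\in\mathcal I}\Gamma_i,\qquad\kappa=\frac c{2K\Gamma}.$$
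Choose $\xi\in(0,1]$ with $K\Gamma\xi/c\le\kappa/8$, small enough that the cube $\mathcal U=\{x:\|x-\mu\|_\infty\le\xi\}$:

- lies in $Q'_{i_0}$, and in $Q_i$ for every $i\in\mathcal I$;
- is disjoint from $Q'_i$ for every $i\le i_0$ outside $\mathcal I$.

Let $\mathcal E$ be the event that, for every arm $a$ and every $r\ge\sqrt L$, the mean of its first $r$ rewards is within $\xi$ of $\mu_a$. Then $\mathbb P_\mu(\mathcal E^c)=O(e^{-\xi^2\sqrt L/2})$.

Let $\sigma$ be the number of pulls made in steps 1–3. For large $L$, we always have $\sigma\le L^2$. On $\mathcal E$, the selected index belongs to $\mathcal I$ and the algorithm stops in step 3.

Step 4 has conditional expected length $O(L)$. Indeed, $G$ is constant on $\mathcal U$, so this step stops at any round where both the half-side and $\|\hat\mu-\mu\|_\infty$ are at most $\xi/2$. Therefore
$$\mathbb E_\mu[\tau]\le\mathbb E_\mu[\sigma1_{\mathcal E}]+o(1).\tag{15}$$

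**The overshoot.** Condition on a history up to the end of step 2 in which $i\in\mathcal I$ and $\hat\mu\in\mathcal U$. Consider $X=m^i(\hat\mu)-N$ until the algorithm stops or $\hat\mu$ leaves $\mathcal U$. Its initial coordinates lie in $[cL/2,\Gamma L]$, so the initial condition of Lemma 10 holds.

A reward $z$ from arm $a$ changes $\hat\mu_a$ by $(z-\hat\mu_a)/(N_a+1)$, where $N_a\ge cL$. By the derivative bounds, the resulting change $\zeta$ in the target satisfies
$$\|\zeta\|_1\le\frac{K\Gamma}c|z-\hat\mu_a|,\qquad\|\mathbb E_t\zeta\|_1\le\frac{K\Gamma\xi}c+\frac{K\Gamma}{c^2L}\le\frac\kappa4$$
for large $L$. So Lemma 10 applies, with $H$ independent of $L$.

On $\mathcal E$, the process ends with all its coordinates nonpositive, so the lemma bounds their second moments. Put $\bar m(x)=Ln(x)+\frac12(\log L)u(x)$. On $\mathcal U$, it differs from each $m^i$, $i\in\mathcal I$, by $O(1)$. Hence
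$$\mathbb E_\mu\big[|N(\sigma)-\bar m(\hat\mu(\sigma))|^2\,1_{\mathcal E}\big]=O(1).\tag{16}$$

**The bias.** Let $\eta=\hat\mu(\sigma)-\mu$ and $S_a=N_a(\sigma)\eta_a$. Optional stopping gives
$$\mathbb E_\mu S_a=0,\qquad\mathbb E_\mu S_a^2=\mathbb E_\mu N_a(\sigma)=O(L).$$
On $\mathcal E$ we have $N_a(\sigma)\ge cL$, and $\bar m$ is $O(L)$-Lipschitz on $\mathcal U$. With (16), this gives
$$\mathbb E_\mu[|\eta|^21_{\mathcal E}]=O(1/L),\qquad\mathbb E_\mu[|N(\sigma)-\bar m(\mu)|^21_{\mathcal E}]=O(L).$$

Now take expectations on $\mathcal E$ in the identity
$$\bar m_a(\mu)\,\eta_a=S_a-\big(N_a(\sigma)-\bar m_a(\mu)\big)\eta_a.$$
By Cauchy–Schwarz, the first term contributes $-\mathbb E_\mu[S_a1_{\mathcal E^c}]=o(1)$ and the second contributes $O(1)$. Since $\bar m_a(\mu)$ is of order $L$, we get $\mathbb E_\mu[\eta_a1_{\mathcal E}]=O(1/L)$.

**Conclusion.** The first and second derivatives of $\bar m$ are $O(L)$ on $\mathcal U$. By (16) and Taylor's formula,
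$$\begin{aligned}
\mathbb E_\mu[\sigma1_{\mathcal E}]&=\sum_a\mathbb E_\mu[\bar m_a(\mu+\eta)1_{\mathcal E}]+O(1)\\
&=\sum_a\bar m_a(\mu)+O(1)\\
&=T^*(\mu)\Big(L+\frac{D(\mu)}2\log L\Big)+O(1).
\end{aligned}$$
Together with (15), this proves Theorem 2. ∎

### C.4 Proof of Proposition 3

Put at the start of the list $(Q_i)$ disjoint cubes contained in $\mathcal R$, one centered at each $\mu\in\mathcal S$. On the cube centered at $\mu$, replace (5) by
$$m^i(x)=\big(L+b_i+L|x-\mu|^2\big)\,n(x).$$
This target has the two properties listed at the start of Appendix C.

Since $n(x)$ is feasible in (1), every alternative $\lambda$ satisfies
$$\tfrac12\|x-\lambda\|^2_{m^i(x)}\ge L+b_i+L|x-\mu|^2.$$
The sum over cells of $\sup e^{-L|x-\mu|^2}$ is bounded uniformly in $L$. So (13) again gives $\mathbb P_\lambda(E_i)\le Ce^{-b_i}\delta$, and the strategy is $\delta$-correct for a suitable $b_i$.

At $\mu$, Section C.3 applies with $\mathcal I=\{i\}$ and $\bar m(x)=L(1+|x-\mu|^2)n(x)$. It gives
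$$\mathbb E_\mu[\tau]\le\sum_a\bar m_a(\mu)+O(1)=T^*(\mu)L+O(1).\qquad∎$$
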